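# The Price of Impure Simulations in Likelihood-Free Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed likelihood-free hypothesis testing, $n$ simulations of a background $P$ and $n$ of a signal $Q$ are used to decide whether $m\le n$ observations contain no signal or a fraction at least $\delta$ of it. We ask what is lost when the simulators are themselves mixtures, with known signal fractions $a<b$ in place of $0$ and $1$. For every class of pairs $(P,Q)$, any test that uses pure simulations can be matched, at the same error probability, with $O(m)$ observations and $O(\Pi n)$ impure simulations, where
$$\Pi=\frac1{(b-a)^2}\left(1+\frac{ab^2}{\delta}+\frac{(1-a)\,b\,\sqrt{(1-b)(a+\delta)}}{\delta^{3/2}}\right).$$
This factor is optimal up to a universal constant for all $a,b,\delta$. At $\delta=1$, label noise of fixed strength therefore changes the simulation-experimentation trade-off of any class by only a constant factor. For a rare signal, contaminating either simulator costs $\delta^{-1}$ in the worst case, and contaminating both costs $\delta^{-3/2}$.

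## 1 Likelihood-Free Inference with Impure Simulators

Likelihood-free inference compares experimental data with the output of a simulator whose density cannot be evaluated. Its minimax theory centers on a trade-off between the number $n$ of simulations and the number $m$ of observations. This trade-off has been computed for smooth densities, discrete distributions and Gaussian sequence models [1, 2, 3]. Gerber, Jiang, Polyanskiy and Sun [4] extended the model to the search for a rare signal and studied kernel tests for it.

The two experiments of [4] use different kinds of training data. The Higgs test is trained on background and pure signal. The image test is trained on real images and on a mixture in which one image in three is synthetic. This suggests a question: *how many impure simulations is a pure one worth?*

For a fixed kernel one can undo the mixing by linear algebra, since kernel embeddings are linear in the distribution. That argument says nothing about a trained kernel, or about any other nonlinear use of the simulations. There is also reason to expect a large loss. Telling whether an event has probability $0$ or $1/n$ under $Q$ takes about $n$ pure draws, but it can take $n^2$ draws from mixtures of $P$ and $Q$.

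**Contributions.** We determine the worst-case price of impurity up to a universal constant (Theorems 3.1 and 3.3). It depends only on the two mixing fractions and the signal rate. It does not grow with the sample sizes, the confidence level or the complexity of the class. The upper bound assumes no smoothness, convexity, separation or bound on densities, so it applies to every training procedure.

### 1.1 The Simulation-Experimentation Trade-off

Let $\mu$ be a $\sigma$-finite measure on a space $\mathcal X$. A *class* $\mathcal C$ is any nonempty set of pairs $(P,Q)$ of distributions with $\mu$-densities $p,q$. Write
$$P_t=(1-t)P+tQ,\qquad p_t=(1-t)p+tq .$$
For an unknown pair in $\mathcal C$, we observe $Z\sim P_\nu^{\otimes m}$ and test
$$H_0:\nu=0\qquad\text{versus}\qquad H_1:\nu\ge\delta, \tag{mLFHT}$$
where $\delta\in(0,1]$ is given. In [4] the tester also receives $X\sim P^{\otimes n}$ and $Y\sim Q^{\otimes n}$. The case $\delta=1$ is the problem LFHT of [1]. The *total error* of a possibly randomized test is the sum of its worst-case type I and type II error probabilities.

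### 1.2 Impure Simulations

Fix known fractions $0\le a<b\le1$ and put $\rho=b-a$. We now let the simulations be
$$X\sim P_a^{\otimes n},\qquad Y\sim P_b^{\otimes n}.$$
Let $\mathcal R_{a,b}(\mathcal C,\delta,\alpha)$ be the set of $(m,n)$ for which some test has total error at most $\alpha$. We write $\mathcal R_{a,b}$ when the other arguments are fixed. Pure samples can be mixed by hand, so $\mathcal R_{a,b}\subseteq\mathcal R_{0,1}$. Our subject is the reverse comparison.

Throughout, $\alpha\le1/20$ and $\ell=\log(1/\alpha)$. The letters $c,C$ denote positive universal constants that may change between occurrences. Sample sizes are rounded up.

## 2 The Test Statistic and the Exchange of Samples

This section introduces the two tools behind the upper bound. Both are proved in Appendix B.

### 2.1 Test Statistic

Write $Pf=\int f\,dP$. For a bounded *witness* $f:\mathcal X\to\mathbb R$, define
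$$U_\delta(f)=\delta\,(Qf-Pf)-P_{\delta/2}f^2 .$$
This functional is concave. Maximizing pointwise and using $p_{\delta/2}\ge\frac\delta2(p+q)$ shows that $U_\delta\le1$. Our statistic compares the average of $f$ on the observations with its average on draws from $P_{\delta/2}$.

**Lemma 2.1.** *Let $\gamma\in(0,1]$. There is a test of (mLFHT) that takes a witness $f$, $C\ell/\gamma$ observations and as many draws from $P_{\delta/2}$, and errs with probability at most $\alpha/2$ whenever $U_\delta(f)\ge\gamma$.*

### 2.2 Exchanging One Sample for Another

For distributions $U,V$ with densities $u,v$, and for $s\in(0,1/2]$, put
$$\mathcal A_s(U,V)=\int u^{1-s}v^s,\qquad D_s(U\|V)=\frac{1-\mathcal A_s(U,V)}{s(1-s)},\qquad H^2(U,V)=\int(\sqrt u-\sqrt v)^2 .$$
Thus $D_{1/2}=2H^2$.

Consider any testing problem with null parameter set $\Theta_0$ and alternative parameter set $\Theta_1$. A *source* $S$ is a dominated family of distributions $S_\theta$, $\theta\in\Theta_0\sqcup\Theta_1$. All draws are independent given $\theta$. A *prior* $\pi$ always has finite support, and $S_\pi=\sum_\theta\pi(\theta)S_\theta$. A test is *$(B,\ell)$-reliable* if its worst-case type I and type II errors are at most $e^{-B\ell}$ and $e^{-\ell}$, respectively.

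**Lemma 2.2 (Exchange).** *Let $B\ge2$ and $s=1/B$. Let $(S^i)$ and $(T^j)$ be lists of at most four sources each, and let $n_i,n'_j\ge\ell$ be integers. Suppose that for all priors $\pi_0$ on $\Theta_0$ and $\pi_1$ on $\Theta_1$,*
$$\sum_i n_i\,D_s(S^i_{\pi_1}\|S^i_{\pi_0})\le\sum_j n'_j\,D_s(T^j_{\pi_1}\|T^j_{\pi_0}). \tag{1}$$
*If $n_i$ draws from each $S^i$ admit a $(B,\ell)$-reliable test, then so do $120\,n'_j$ draws from each $T^j$.*

Condition (1) involves only single draws. It does not require that one list of sources can imitate the other.

## 3 The Minimax Price of Impurity

Set
$$F=(1-a)^2(1-b),\qquad G=b^2\Big(1+\frac a\delta\Big),\qquad \Pi=\frac1{\rho^2}\Big(1+\frac{ab^2}\delta+\frac{\sqrt{FG}}\delta\Big).$$

### 3.1 Upper Bound on the Price

**Theorem 3.1.** *For every class $\mathcal C$, all $a,b,\delta,\alpha$ as above, and all $\ell\le m\le n$,*
$$(m,n)\in\mathcal R_{0,1}\quad\Longrightarrow\quad(Cm,\;C\,\Pi\,n)\in\mathcal R_{a,b}.$$

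To apply the theorem to a particular procedure, such as the trained-kernel test of [4], let $\mathcal C$ consist of all pairs on which both of its error probabilities are at most $\alpha/2$. A single test with impure simulations then succeeds on all of those pairs.

At $\delta=1$ we have $\Pi\le4/\rho^2$, which gives the following.

**Corollary 3.2.** *For LFHT over any class and $\ell\le m\le n$, if $(m,n)\in\mathcal R_{0,1}$ then $(Cm,Cn/\rho^2)\in\mathcal R_{a,b}$.*

### 3.2 Lower Bound on the Price

**Theorem 3.3.** *Let $A\ge1$, $0\le a<b\le1$ and $\delta\in(0,1]$. There are a finite class $\mathcal C$ on a finite space and integers $3\le m\le n$ with the following properties.*

1. *$(m,n)\in\mathcal R_{0,1}(\mathcal C,\delta,1/20)$.*
2. *Every test that uses at most $Am$ observations and at most $cA^{-3}\,\Pi\,n$ simulations from each of $P_a,P_b$ has total error greater than $1/2$.*

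Taking $A$ to be the constant of Theorem 3.1 shows that $\Pi$ is optimal up to a universal factor, jointly in $a$, $b$ and $\delta$.

### 3.3 The Three Terms of the Price

**Dependence on $\delta$.** Some special cases follow.

| Simulations | $(a,b)$ | Order of $\Pi$ |
|---|---|---|
| Background contaminated | $(1/4,\,1)$ | $\delta^{-1}$ |
| Signal contaminated | $(0,\,3/4)$ | $\delta^{-1}$ |
| Both contaminated | $(1/4,\,3/4)$ | $\delta^{-3/2}$ |
| Signal injected into background | $(0,\,b)$ with $b\le1/2$ | $1/(b\min\{b,\delta\})$ |

**Dependence on $a$ and $b$.** The price stays bounded exactly when
$$b-a=\Omega(1),\qquad a=O(\delta),\qquad 1-b=O(\delta^2).$$
In the worst case, the signal simulator must therefore be much cleaner than the background simulator.

**Dependence on the likelihood ratio.** The terms involving $\delta$ come from regions that are nearly free of background. They disappear if such regions are excluded.

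**Proposition 3.4.** *Suppose that $q\le\Gamma p$ for every pair in $\mathcal C$, and let $\ell\le m\le n$. If $(m,n)\in\mathcal R_{0,1}$, then $(C\Gamma m,\,C\Gamma^2n/\rho^2)\in\mathcal R_{a,b}$.*

### 3.4 Relation to Prior Results

**Likelihood-free hypothesis testing.** The regions found in [1, 2, 3, 4] concern pure simulations and structured classes. Theorem 3.1 transfers each of their upper bounds for the well-specified problem, in the range $\ell\le m\le n$, to impure simulations. It applies equally to classes whose region is unknown.

**Learning from mixtures.** Training on two mixtures is known as learning under mutual contamination [5], and in physics as classification without labels [6]. These works establish identifiability, consistency and population-level optimality. Finite-sample guarantees are available for particular kinds of learners, including statistical query algorithms [7] and risk minimization with corrected losses [8].

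**General reductions.** The closest result we know is due to Hopkins, Kane, Lovett and Mahajan [9]. They make any realizable learner with $n$ samples agnostic by running it on all labelings and validating the outputs. This takes $O(n/\varepsilon^2)$ samples for excess error $\varepsilon$. In LFHT the relevant classification advantage can be as small as $m^{-1/2}$, so that strategy calls for order $nm$ simulations at fixed $a,b$. Corollary 3.2 needs order $n$.

**Techniques.** The proof of Lemma 2.2 adapts the standard tensorization of the "less noisy" order of Körner and Marton [10], as in [11, 12], to Rényi affinities. It combines this with the minimax theorem [13]. Our extraction of a witness uses the betting view of two-sample tests [14], online-to-batch averaging [15] and Hoeffding's averaging over permutations [16]. Encoding the unknown parameter in a feature that noise destroys, as our lower bound does, is an idea also used in [9].

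## 4 Learning a Witness from Mixtures

Lemma 2.2 can replace draws from $P_t$ by draws from $P_a$ and $P_b$ when $0<t<1$. The exchange rate generally diverges as $t$ tends to $0$ or $1$. The main step is therefore to remove the pure simulations.

**Proposition 4.1.** *Let $(m,n)\in\mathcal R_{0,1}$ with $\ell\le m\le n$. Let $\tau\in(0,1/2]$ and $M=n(1+\tau/\delta^2)$. From $CM$ draws of each of $P_{\delta/3},P_{2\delta/3}$ and $Cn$ draws of $P_{1-\tau}$, one can construct $f:\mathcal X\to[-1,1]$ such that, for every pair in $\mathcal C$,*
$$\mathbb P\big(U_\delta(f)\ge c\,\ell/m\big)\ge1-\alpha/2 .$$

The intuition is that a pure draw is much more informative than a slightly mixed one only where $p$ and $q$ are predicted to be very different. Such a prediction already helps to detect the signal.

The proof, in Appendix C, has four steps. We turn the given test into a test of whether labels carry information. We amplify it to type I error about $e^{-\ell M/m}$ by reusing one training set on many blocks. We then exchange the pure training set for mixed data at that same level. Finally, we extract a witness from the resulting test.

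Theorem 3.1 follows by optimizing $\tau$. A small $\tau$ makes draws from $P_{1-\tau}$ expensive, while a large $\tau$ makes $M$ large. The balance produces the term $\sqrt{FG}/\delta$.

## 5 Conclusion

Over arbitrary classes, and allowing a constant factor in the number of observations, one pure simulation is worth at most order $\Pi$ impure ones (Theorem 3.1). For some classes it is worth that many (Theorem 3.3). For LFHT, and for bounded likelihood ratios at any signal rate, only the factor $(b-a)^{-2}$ remains. The appendices contain all proofs.

# Appendix

## A Notation and Boosting

We identify a test with its rejection probability $\psi\in[0,1]$. Unless stated otherwise, $0/0=0$. We use the standard facts that $\mathrm{TV}\le H$, that $H^2\le\chi^2$, and that $H^2$ is subadditive over products. We also use
$$\frac{(u-v)^2}{2(u+v)}\le(\sqrt u-\sqrt v)^2\le\frac{(u-v)^2}{u+v}\qquad(u,v\ge0). \tag{2}$$

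If a test errs with probability $u\le1/20$, the majority of $r$ independent copies errs with probability at most $2^ru^{r/2}\le u^{r/4}$. Hence, for $B\ge1$, taking $4k+1$ copies of a $(B,\ell)$-reliable test gives a $(B,k\ell)$-reliable test. We call this *boosting*.

## B Proofs from Section 2

### B.1 Proof of Lemma 2.1

Put $\Delta=Qf-Pf$ and $v=P_{\delta/2}f^2$. By assumption $\delta\Delta\ge\gamma+v$, so $\Delta>0$ and $\delta^2\Delta^2\ge4\gamma v$.

Take the mean of $f$ over $k$ observations and subtract its mean over $k$ draws from $P_{\delta/2}$. Reject if the difference is positive. The difference has expectation $(\nu-\delta/2)\Delta$, which has the correct sign.

Let $\bar\nu=\max\{\nu,\delta\}$. Under either hypothesis, $|\nu-\delta/2|\ge\bar\nu/2$ and $P_\nu\le(2\bar\nu/\delta)P_{\delta/2}$. The variance of the difference is thus at most $3\bar\nu v/(\delta k)$. By Chebyshev's inequality, the error probability is at most
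$$\frac{12v}{k\,\delta\bar\nu\,\Delta^2}\le\frac3{k\gamma}.$$
Take $k=\lceil60/\gamma\rceil$ and a majority over $C\ell$ repetitions. ∎

### B.2 Proof of Lemma 2.2

**Merging the sources.** Fix an integer $k\ge60\max\{\sum_i n_i,\sum_j n'_j\}$. Let the source $S$ output the index $i$ together with a draw from $S^i$ with probability $60n_i/k$, and a blank symbol with the remaining probability. Define $T$ from $(T^j,n'_j)$ in the same way. Then
$$D_s(S_{\pi_1}\|S_{\pi_0})=\frac{60}k\sum_in_i\,D_s(S^i_{\pi_1}\|S^i_{\pi_0}),$$
and similarly for $T$. So (1) gives
$$\mathcal A_s(T_{\pi_1},T_{\pi_0})\le\mathcal A_s(S_{\pi_1},S_{\pi_0})\qquad\text{for all priors }\pi_0,\pi_1. \tag{3}$$

By boosting, $25n_i$ draws from each $S^i$ admit a $(B,6\ell)$-reliable test. Among $k$ draws from $S$, index $i$ occurs fewer than $30n_i$ times with probability at most $e^{-60n_i/8}\le e^{-7\ell}$, by the Chernoff bound. Accept $H_0$ if this happens for some $i$, and otherwise run the boosted test. This gives a test $\psi$ on $k$ draws from $S$, with type I error at most $e^{-6B\ell}$ and type II error at most $2e^{-6\ell}$.

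**Comparing affinities.** Fix priors $\pi_0,\pi_1$, and let $v,u$ be the corresponding mixture densities of the $k$ draws. Writing $1=\psi+(1-\psi)$ and applying Hölder's inequality to each part,
$$\int u^{1-s}v^s\le\Big(\int v\psi\Big)^s+\Big(\int u(1-\psi)\Big)^{1-s}\le e^{-6\ell}+\sqrt2\,e^{-3\ell}\le2e^{-3\ell}.$$

Now replace the draws from $S$ by draws from $T$, one at a time. Let $y$ denote the other $k-1$ draws. Let $g_0,g_1$ be their mixture densities, and let $\pi_0^y,\pi_1^y$ be the posteriors. Before the replacement, the affinity is
$$\int g_1(y)^{1-s}g_0(y)^s\,\mathcal A_s\big(S_{\pi_1^y},S_{\pi_0^y}\big)\,dy .$$
By (3), applied to the posteriors, the replacement does not increase it. Hence the mixture densities $v',u'$ of $k$ draws from $T$ also have affinity at most $2e^{-3\ell}$.

**Recovering a test.** Put $\lambda=e^{B\ell}$. For every pair of priors,
$$\min_\psi\int\big(\lambda v'\psi+u'(1-\psi)\big)=\int\min\{\lambda v',u'\}\le\lambda^s\int u'^{\,1-s}v'^{\,s}\le2e^{-2\ell}.$$
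The minimax theorem [13] allows minimum and supremum to be interchanged for a function on a product of convex sets that is affine in each argument, provided the minimizing set is compact and the function is continuous on it. This applies here, because the tests form a weak-* compact convex subset of $L^\infty$. So one test satisfies
$$\lambda\cdot(\text{worst-case type I error})+(\text{worst-case type II error})\le2e^{-2\ell}.$$

To run this test with $120n'_j$ draws from each $T^j$, first generate the $k$ indices. Accept $H_0$ if some $j$ occurs more than $120n'_j$ times. By the Chernoff bound this adds at most $4e^{-20\ell}$ to the type II error. The resulting test is $(B,\ell)$-reliable. ∎

## C Proof of Proposition 4.1

### C.1 Technical Tools

We need two divergence inequalities whose constants do not depend on $s$.

**Lemma C.1.** *Let $s\in(0,1/2]$. Then $H^2(U,V)\le D_s(U\|V)$. If $U'$ is a distribution with $U'\le2U$, then*
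$$D_s(U'\|V)\le36\big(D_s(U\|V)+H^2(U,U')\big).$$

*Proof.* We have $D_s(U\|V)=\int v\,\phi(u/v)$ for the convex function
$$\phi(x)=\frac{(1-s)x+s-x^{1-s}}{s(1-s)}=(x-1)^2\int_0^1\frac{(1-t)\,dt}{(1-t+tx)^{1+s}} .$$
We prove both claims pointwise. Where $v=0$ the integrand is $u/s$, and both are immediate.

The weighted AM–GM inequality gives $x^{1-s}\le(1-2s)x+2s\sqrt x$. Hence $\phi(x)\ge(\sqrt x-1)^2$, which is the first claim.

The integral formula shows that $\phi(x)/(x-1)^2$ is decreasing and at most $1/(1-s)\le2$. Let $0\le x'\le2x$. If $x\le2$, then $x'\le4$ and
$$\phi(x')\le2(x'-1)^2\le18(\sqrt{x'}-1)^2\le36\big(\phi(x)+(\sqrt{x'}-\sqrt x)^2\big).$$
If $x\ge2$, then $\phi(2x)\le9\phi(x)$ and $\phi(0)\le2\le12\phi(x)$. Convexity gives $\phi(x')\le12\phi(x)$. ∎

In the rest of this appendix, $\Theta_0$ and $\Theta_1$ are two copies of $\mathcal C$. We use the following sources.

- $S(t_0,t_1)$ has law $P_{t_0}$ under the null and $P_{t_1}$ under the alternative.
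- $E$ outputs a pair $(W,\sigma)$, where $\sigma$ is a uniform sign. Under the null, $W\sim P_{\delta/2}$ independently of $\sigma$. Under the alternative, $W\sim P_{\delta/2+\sigma\delta/6}$ given $\sigma$.

Under both hypotheses, $W$ has marginal law $P_{\delta/2}$.

Given priors, let $(\bar P,\bar Q)$ be the average pair under $\pi_1$, and let $(P',Q')$ be the average pair under $\pi_0$. The source $S(t_0,t_1)$ then has divergence $D_s(\bar P_{t_1}\|P'_{t_0})$, and $E$ has divergence
$$\mathcal E=\tfrac12D_s(\bar P_{\delta/3}\|P'_{\delta/2})+\tfrac12D_s(\bar P_{2\delta/3}\|P'_{\delta/2}).$$

**Lemma C.2.** *For $s,\tau\in(0,1/2]$,*
$$H^2(\bar P_0,\bar P_\delta)\le C\mathcal E, \tag{4}$$
$$D_s(\bar P_0\|P'_{\delta/2})\le C\mathcal E, \tag{5}$$
$$D_s(\bar P_1\|P'_{1-\tau})\le C\,D_s(\bar P_{1-\tau}\|P'_{1-\tau})+C\tau\delta^{-2}\mathcal E. \tag{6}$$

*Proof.* Let $J=\int(\bar q-\bar p)^2/\bar p_{\delta/2}$. By (2), the triangle inequality for $H$, and Lemma C.1,
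$$\delta^2J/36\le H^2(\bar P_{\delta/3},\bar P_{2\delta/3})\le4\mathcal E .$$
Also $\bar p_{1-\tau}\ge\tau(\bar p+\bar q)\ge\tau\bar p_{\delta/2}$. The upper bound in (2) therefore gives
$$H^2(\bar P_0,\bar P_\delta)\le\delta^2J,\qquad H^2(\bar P_0,\bar P_{\delta/2})\le\delta^2J,\qquad H^2(\bar P_1,\bar P_{1-\tau})\le\tau J .$$
This proves (4). By convexity, $D_s(\bar P_{\delta/2}\|P'_{\delta/2})\le\mathcal E$. Since $\bar P_0\le2\bar P_{\delta/2}$ and $\bar P_1\le2\bar P_{1-\tau}$, Lemma C.1 yields (5) and (6). ∎

### C.2 Removing the Pure Simulations

**Step 1: a test for the labels.** Restrict the given test to $\nu\in\{0,\delta\}$ and boost it. We get a $(2,\ell)$-reliable test that uses $9n$ draws from each of $S(0,0)$ and $S(1,1)$, and $9m$ draws from $S(0,\delta)$. For $s=1/2$, the triangle inequality and (4) give
$$D_s(\bar P_\delta\|P'_0)\le C\,D_s(\bar P_0\|P'_0)+C\mathcal E .$$
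Apply Lemma 2.2, recall that $m\le n$, and boost again. This yields a test $\psi_1$ with both errors at most $e^{-6\ell}$. It uses $Cn$ pure simulations $(X,Y)$ and one block of $Cm$ draws from $E$.

**Step 2: a small type I error for every training set.** Let $\bar\psi_1(X,Y,W)$ be the average of $\psi_1$ over all sign vectors. For a fixed pair in $\mathcal C$, the law of $(X,Y,W)$ is the same under both hypotheses. Thus $\mathbb E\bar\psi_1\le e^{-6\ell}$ under both. Define
$$\psi_2=\psi_1\,\mathbf 1\{\bar\psi_1\le e^{-4\ell}\}.$$
By Markov's inequality, its type II error is at most $e^{-6\ell}+e^{-2\ell}\le e^{-\ell}/2$. When the signs are uniform and independent of everything else, $\psi_2$ rejects with probability at most $e^{-4\ell}$ for *every* value of $(X,Y,W)$.

Let $B=\lceil M/m\rceil+1$, so that $B\ge2$ and $M\le Bm\le3M$. Run $\psi_2$ on $B$ independent blocks from $E$, always with the same $(X,Y)$. Reject if at least half of the runs reject.

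The type II error is at most $e^{-\ell}$ by Markov's inequality. Under the null, the runs are independent given $(X,Y)$ and all the $W$'s. The type I error is therefore at most $2^Be^{-2B\ell}\le e^{-B\ell}$, whatever the law of $(X,Y)$.

We may thus change the null law of the training data. The test remains $(B,\ell)$-reliable when $X$ comes from $S(\delta/2,0)$ and $Y$ comes from $S(1-\tau,1)$.

**Step 3: exchanging the training data.** Apply Lemma 2.2 with $s=1/B$, using (5) and (6), and then boost. We obtain a $(B,32\ell)$-reliable test $\psi$. It uses a sample $\mathsf D$ of $Cn$ draws from $S(1-\tau,1-\tau)$, together with $N$ draws from $E$, where
$$N\le C\big(Bm+n+n\tau/\delta^2\big)\le CM .$$

### C.3 Extracting the Witness

**Step 4.** Let $\bar\psi$ be the average of $\psi$ over the $N$ signs. Put $L=\frac12+\frac12\psi/\bar\psi$, with $L=1$ if $\bar\psi=0$. Then $L\ge1/2$, and $L$ averages to one over the signs.

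Let $L_j$ be the average of $L$ over $\sigma_{j+1},\dots,\sigma_N$. The ratio $L_j/L_{j-1}$ is positive and averages to one over $\sigma_j$. Hence
$$L=\prod_{j=1}^N(1+\sigma_jh_j),\qquad h_j=h_j(\mathsf D,W_1,\dots,W_N,\sigma_1,\dots,\sigma_{j-1})\in(-1,1). \tag{7}$$

Draw $\mathsf D$, and draw $2N$ pairs $(W_i,\sigma_i)$ from the alternative law of $E$. This uses only the samples allowed in the proposition. All probabilities below refer to these draws.

For a permutation $\omega$ of $\{1,\dots,2N\}$, let $L_\omega$ be $L$ evaluated on the pairs $\omega(1),\dots,\omega(N)$. Let $h_{\omega,j}(w)$ be $h_j$ evaluated on the same data, with $W_{\omega(j)}$ replaced by $w$. The witness is
$$f=\operatorname{avg}_{\omega,j}\,h_{\omega,j},$$
where the average runs over all permutations and all $j\le N$.

*The average of $\log L_\omega$ is large.* As in Step 2, $\mathbb E\bar\psi\le e^{-32B\ell}$. Also $\mathbb E(1-\psi)\le e^{-32\ell}$. So for each fixed $\omega$, with probability at least $1-3e^{-32\ell}$, we have $\psi\ge1/2$ and $\bar\psi\le e^{-16B\ell}$. In that case $\log L_\omega\ge16B\ell-\log4$.

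By Markov's inequality, with probability at least $1-6e^{-32\ell}$ this holds for at least half of the permutations. Since always $L_\omega\ge1/2$, we then have
$$\operatorname{avg}_\omega\log L_\omega\ge8B\ell-\log4. \tag{8}$$

*This forces $U_\delta(f)$ to be large.* For $|x|\le1$,
$$1+\frac x2-\sqrt{1+x}=\frac{x^2}{2(1+\sqrt{1+x})^2}\ge\frac{x^2}{12}.$$
For a fixed $h:\mathcal X\to[-1,1]$ we have $\mathbb E[\sigma h(W)]=\frac\delta6(Qh-Ph)$. Therefore
$$\mathbb E\sqrt{1+\sigma h(W)}\le1+U_\delta(h)/12\le e^{U_\delta(h)/12}. \tag{9}$$
Define
$$\Xi_{\omega,j}=\frac12\sum_{i=N+1}^{2N}\log\big(1+\sigma_{\omega(i)}h_{\omega,j}(W_{\omega(i)})\big)-\frac N{12}U_\delta(h_{\omega,j}).$$
The function $h_{\omega,j}$ is independent of the pairs in this sum, so (9) gives $\mathbb Ee^{\Xi_{\omega,j}}\le1$. By Jensen's inequality, the average $\Xi$ over $(\omega,j)$ also satisfies $\mathbb Ee^{\Xi}\le1$. Hence $\Xi\le2\ell$ with probability at least $1-e^{-2\ell}$.

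Swapping $\omega(j)$ with $\omega(i)$, where $i>N$, leaves the function $h_{\omega,j}$ unchanged. So each term of the sum has the same average over $\omega$ as $\log(1+\sigma_{\omega(j)}h_{\omega,j}(W_{\omega(j)}))$. By (7) and the concavity of $U_\delta$,
$$\Xi=\frac12\operatorname{avg}_\omega\log L_\omega-\frac N{12}\operatorname{avg}_{\omega,j}U_\delta(h_{\omega,j})\ \ge\ \frac12\operatorname{avg}_\omega\log L_\omega-\frac N{12}U_\delta(f).$$
Combine this with (8). Outside an event of probability at most $6e^{-32\ell}+e^{-2\ell}\le\alpha/2$,
$$\frac N{12}U_\delta(f)\ge4B\ell-\log2-2\ell\ge B\ell .$$
Since $N\le CM\le CBm$, we conclude that $U_\delta(f)\ge c\ell/m$. ∎

## D Proofs of the Upper Bounds

### D.1 The Cost of an Interior Mixture

For $t\in(0,1)$ let $w_a=(b-t)/\rho$ and $w_b=(t-a)/\rho$, so that $P_t=w_aP_a+w_bP_b$. Define
$$\kappa(t)=\max\left\{\frac{w_a^2a+w_b^2b}t,\ \frac{w_a^2(1-a)+w_b^2(1-b)}{1-t}\right\}.$$

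**Lemma D.1.** *For any two pairs $(P,Q)$ and $(P',Q')$,*
$$H^2(P_t,P'_t)\le2\kappa(t)\big(H^2(P_a,P'_a)+H^2(P_b,P'_b)\big). \tag{10}$$
*For $0<t\le2/3$,*
$$\rho^2\kappa(t)\le6\,(b^2+t^2+ab^2/t),\qquad\rho^2\kappa(1-t)\le6\,(2+F/t).$$
*If $q\le\Gamma p$, $q'\le\Gamma p'$ and $t\le2/3$, then (10) also holds with $6\Gamma/\rho^2$ in place of $\kappa(t)$.*

*Proof.* Put $d_t=p_t-p'_t$ and $e_t=p_t+p'_t$. Both are affine in $t$. Comparing the coefficients of $e_0$ and $e_1$ gives $w_a^2e_a+w_b^2e_b\le\kappa(t)e_t$. By Cauchy–Schwarz,
$$d_t^2=(w_ad_a+w_bd_b)^2\le\kappa(t)\,e_t\left(\frac{d_a^2}{e_a}+\frac{d_b^2}{e_b}\right).$$
Now (10) follows from (2).

The bound on $\kappa(t)$ follows from
$$(b-t)^2a+(t-a)^2b\le2ab^2+2bt^2,\qquad(b-t)^2+(t-a)^2\le2(b^2+t^2).$$
The bound on $\kappa(1-t)$ follows by the symmetry $(a,b,t)\mapsto(1-b,1-a,1-t)$. For the last claim, use $|w_a|,|w_b|\le1/\rho$ and $e_a,e_b\le\Gamma e_0\le3\Gamma e_t$. ∎

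### D.2 Proof of Theorem 3.1

Now take $\Theta_0=\mathcal C\times\{0\}$ and $\Theta_1=\mathcal C\times[\delta,1]$, the second coordinate being $\nu$.

Combine Proposition 4.1 with Lemma 2.1, and boost. Draws from $P_{\delta/2}$ can be made by mixing $P_{\delta/3}$ and $P_{2\delta/3}$. So there is a $(2,\ell)$-reliable test that uses

- $CM$ draws from each of $P_{\delta/3}$ and $P_{2\delta/3}$,
- $Cn$ draws from $P_{1-\tau}$, and
- $Cm$ observations.

Apply Lemma 2.2 with $s=1/2$, replacing the first three sources by $P_a$ and $P_b$. The observations appear on both sides of (1). Lemma D.1, applied to the average pairs of the two priors, verifies (1) for the other sources. The number of simulations needed from each of $P_a,P_b$ is at most
$$\frac{Cn}{\rho^2}\left[\Big(1+\frac\tau{\delta^2}\Big)(\delta^2+G)+1+\frac F\tau\right]\le\frac{Cn}{\rho^2}\left[1+G+\frac{\tau G}{\delta^2}+\frac F\tau\right].$$

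If $F>0$, choose $\tau=\min\{1/2,\ \delta\sqrt{F/G}\}$. The last two terms then sum to at most $2+2\sqrt{FG}/\delta$. If $F=0$, choose $\tau=\delta^2/2$. Since $G\le1+ab^2/\delta$, the total is at most $C\Pi n$ in both cases. A final boosting brings the total error below $\alpha$. ∎

### D.3 Proof of Proposition 3.4

We have $P_{1/2}\le2\Gamma P_{\delta/2}$ and $P_{\delta/2}\le2P_{1/2}$. Hence, for bounded $f$ and $g$,
$$U_1\Big(\frac f{2\Gamma\delta}\Big)\ge\frac{U_\delta(f)}{2\Gamma\delta^2},\qquad U_\delta\Big(\frac{\delta g}2\Big)\ge\frac{\delta^2}2U_1(g). \tag{11}$$

Apply Proposition 4.1 with $\tau=\delta^2/2$. Its inputs can be made from $Cn$ pure simulations. By (11) we obtain, with probability at least $1-\alpha/2$, a witness with $U_1\ge c\ell/(\Gamma\delta^2m)$. Lemma 2.1 and boosting then solve LFHT at total error $\alpha$, using $m_1=C\Gamma\delta^2m$ observations and $n_1=Cn+m_1$ pure simulations. Because $U_1\le1$, we may choose the constant so that $m_1\ge\ell$.

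Apply Proposition 4.1 to this LFHT test, with signal rate $1$ and $\tau=1/2$. From $C\Gamma n$ draws of each of $P_{1/3}$ and $P_{2/3}$ it produces $g$ with $U_1(g)\ge c\ell/m_1$, with probability at least $1-\alpha/2$. By (11) and Lemma 2.1, (mLFHT) can then be solved with $C\Gamma m$ observations and as many further draws from $P_{\delta/2}$.

Finally, exchange $P_{1/3}$, $P_{2/3}$ and $P_{\delta/2}$ for $P_a,P_b$ as in Section D.2, using the last claim of Lemma D.1. That claim applies because the condition $q\le\Gamma p$ is preserved by averaging. The cost is $C\Gamma^2n/\rho^2$ simulations. ∎

## E Proof of Theorem 3.3

We write $m',n'$ for the sample sizes of the test with impure simulations.

### E.1 Information-Theoretic Tools

Two of our three constructions hide a parity function. Let $(p_j)$ and $(q_j)$ be probability vectors on a finite set of *regions*, and let $|u_j|\le p_j$ and $|v_j|\le q_j$. A point is a pair $(j,x)$ with $x\in\mathbb F_2^k$. For each *key* $\theta\in\mathbb F_2^k\setminus\{0\}$, put $\chi_\theta(x)=(-1)^{\langle\theta,x\rangle}$ and
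$$P^\theta(j,x)=2^{-k}\big(p_j+u_j\chi_\theta(x)\big),\qquad Q^\theta(j,x)=2^{-k}\big(q_j+v_j\chi_\theta(x)\big).$$
The class consists of these pairs. Let $(P^\circ,Q^\circ)$ be the pair with $u=v=0$, and define
$$r(t)=\sum_j\frac{\big((1-t)u_j+tv_j\big)^2}{(1-t)p_j+tq_j}\le1 .$$

**Lemma E.1.** *The following hold as $k\to\infty$.*

1. *If some region has $|u_j|=p_j=w>0$ or $|v_j|=q_j=w>0$, then $\lceil4k/w\rceil$ pure simulations determine the key with probability $1-o(1)$.*
2. *If $n'(r(a)+r(b))\le k/4$ and $m'\le k/4$, then every test has total error at least $1-\sqrt{m'H^2(P^\circ,P^\circ_\delta)}-o(1)$.*

*Proof.* For the first part, at least $2k$ draws of the relevant simulator fall in region $j$, with probability $1-o(1)$. They are uniform on a level set of $\chi_\theta$. Any other nontrivial character is constant on them with probability at most $2^{1-2k}$. A union bound over the keys proves the claim.

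For the second part, let $\theta$ be uniform and fix $\nu\in\{0,\delta\}$. Compare the law of $(X,Y,Z)$ with its law under $(P^\circ,Q^\circ)$ at the same $\nu$. By orthogonality of characters, the $\chi^2$-divergence equals
$$\frac{(1+r(a))^{n'}(1+r(b))^{n'}(1+r(\nu))^{m'}-1}{2^k-1}\le\frac{e^{k/2}}{2^k-1}=o(1).$$
Under $(P^\circ,Q^\circ)$, the laws for $\nu=0$ and $\nu=\delta$ are within total variation $\sqrt{m'H^2(P^\circ,P^\circ_\delta)}$. The triangle inequality finishes the proof. ∎

### E.2 Constructing Hard Instances

We give one instance for each term of $\Pi$. In the first and third, $m$ does not depend on $k$. We take $k$ so large that $Am\le k/4$, $m\le n$, and the $o(1)$ terms above are less than $1/100$.

**The term $1/\rho^2$.** Use a single region, with
$$u=-\frac a\beta,\qquad v=\frac{1-a}\beta,\qquad\beta=\max\{a,1-a\}.$$
One of $|u|,|v|$ equals one, so $n=4k$ pure simulations reveal the key. The mean of $\chi_\theta$ under $P^\theta_\nu$ is $(\nu-a)/\beta$. By Chebyshev's inequality, $m=C/\delta^2$ observations then give total error at most $1/20$.

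On the other hand, $r(a)=0$, $r(b)\le4\rho^2$ and $P^\circ=Q^\circ$. By Lemma E.1, the total error exceeds $1/2$ whenever $m'\le Am$ and $n'\le n/(64\rho^2)$.

**The term $ab^2/(\delta\rho^2)$.** We may assume that $\delta\le ab^2/2$, since otherwise this term is at most twice the first. In particular $\delta/b\le1/2$. The class consists of two pairs on $\{0,1\}$, given by
$$P_t=\mathrm{Ber}\Big(\frac{\delta+t(1-\delta/b)}2\Big),\qquad P'_t=\mathrm{Ber}\Big(\frac t2\Big).$$
The two backgrounds are $\mathrm{Ber}(\delta/2)$ and $\mathrm{Ber}(0)$. So $n=C/\delta$ pure simulations identify the pair with probability at least $0.99$. For either pair, the null success probability is at most $\delta/2$, and the alternative raises it by at least $\delta/4$. Thus $m=n$ observations give total error at most $1/20$, if $C$ is large enough.

Now compare the first pair at $\nu=0$ with the second pair at $\nu=\delta$. Since $P_0=P'_\delta$ and $P_b=P'_b$, only $X$ carries information. Moreover,
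$$H^2(P_a,P'_a)\le\frac{\big(\delta\rho/(2b)\big)^2}{(a/2)(1-a/2)}\le\frac{\delta^2\rho^2}{ab^2}.$$
So for every $m'$, the total error exceeds $1/2$ unless
$$n'\ge\frac{ab^2}{4\delta^2\rho^2}\ge c\,n\,\frac{ab^2}{\delta\rho^2}.$$

**The term $\sqrt{FG}/(\delta\rho^2)$.** Let $\Lambda=600A$. We may assume that $b<1$, since otherwise the term vanishes. We may also assume that $\Lambda\delta\le b$, since otherwise the term is at most $\Lambda\sqrt{1+\Lambda}$ times the first. Put
$$\tau=\delta\sqrt{F/G}\le\delta(1-a)/b\le1-a,$$
and use three regions:

| $j$ | $p_j$ | $q_j$ | $u_j$ | $v_j$ |
|---|---|---|---|---|
| 1 | $1/4$ | $\tau/4$ | $-q_1a/(1-a)$ | $q_1$ |
| 2 | $\Lambda^2\delta^2/4$ | $\Lambda\delta/4$ | $p_2$ | $-p_2(1-b)/b$ |
| 3 | $1-p_1-p_2$ | $1-q_1-q_2$ | $0$ | $0$ |

The inequalities $\tau\le1-a$ and $\Lambda\delta\le b$ give $|u_1|\le p_1$, $|v_2|\le q_2$, $p_2\le q_2$ and $p_3,q_3\ge1/2$. Region 1 reveals the key to a pure signal simulator. In region 2, the key locates a set that is free of background.

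*Pure simulations.* By Lemma E.1, $n=\lceil16k/\tau\rceil\le17k/\tau$ simulations reveal the key. The set $\{j=2,\ \chi_\theta=-1\}$ has background probability zero and signal probability at least $\Lambda\delta/8$. Reject if some observation falls in it. With
$$m=\lceil32/(\Lambda\delta^2)\rceil\le33/(\Lambda\delta^2),$$
the observations miss this set under $H_1$ with probability at most $e^{-4}$. The total error is at most $e^{-4}+2/100<1/20$.

*Impure simulations.* Only region 2 contributes to $r(a)$. Its numerator is $(p_2\rho/b)^2$, and its denominator is at least $q_2\max\{a,\Lambda\delta\}\ge q_2(a+\delta)/2$. Only region 1 contributes to $r(b)$. Its numerator is $(q_1\rho/(1-a))^2$, and its denominator is at least $(1-b)/4$. Therefore
$$r(a)\le\frac{\Lambda^3\rho^2\delta^2}{2G},\qquad r(b)\le\frac{\rho^2\tau^2}{4F}=\frac{\rho^2\delta^2}{4G}.$$
Since $k\ge n\tau/17$, the condition $n'(r(a)+r(b))\le k/4$ holds whenever
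$$n'\le\frac n{68\Lambda^3}\cdot\frac{\sqrt{FG}}{\delta\rho^2}.$$
Finally,
$$H^2(P^\circ,P^\circ_\delta)\le\delta^2\sum_j\frac{(q_j-p_j)^2}{p_j}\le\delta^2\Big(\frac14+\frac14+\frac12\Big)=\delta^2 .$$
For such $n'$ and for $m'\le Am$, Lemma E.1 gives total error at least $1-\sqrt{33A/\Lambda}-1/100>1/2$.

Choose the instance for the largest of the three terms, or the first instance if that term was set aside above. This proves the theorem with the factor $cA^{-3}$. ∎

## F Limitations and Future Directions

Our upper bound concerns sample sizes only, and the tests it produces need not be efficiently computable. An efficient version for all classes seems unlikely. The parity instances of Appendix E are solved by Gaussian elimination when the simulations are pure, and they become noisy parity problems when they are not.

We assume that $a$ and $b$ are known and that the observations come from an exact mixture, which corresponds to $R=0$ in [4]. The lower bound is proved at a fixed error level. For $m>n$, Theorem 3.1 can be applied after increasing $n$ to $m$, but we have not determined the price in that range.
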